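\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Sim}{\mathsf{Sim}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Cube}{\mathrm{Cube}}
\newcommand{\Star}{\mathrm{Star}}
\newcommand{\Chain}{\mathrm{Chain}}
\DeclareMathOperator{\E}{\mathbb{E}}

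\title{Efficient PAC Learning from the Crowd with General Queries:\\ Four Regimes, and When One Annotator Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study PAC learning when labels are expensive and a crowd can be asked a cheaper, noisy question about $k$ instances at a time. Zeng and Shen (2022) analyzed one such question, the pairwise comparison, and asked about others. We classify all of them. For every question with finitely many answers, under any semi-random noise, the number of true labels needed to learn all classes of VC dimension $d$ is $O(1)$, $\Theta(\log\frac1\epsilon)$, $\Theta(\frac1\epsilon)$ or $\Theta(\frac d\epsilon)$, and a combinatorial criterion decides which. The first three rates are attained in polynomial time for every efficiently learnable class, the first two with constant query overhead. We then show that the crowd can often be dispensed with. If $k\ge2$ and the noise is constrained only through the true labels, the same rates hold, up to the cost of majority voting, with a single annotator whose errors are persistent. Thus every such question is either useless or makes every efficiently learnable class efficiently learnable under Massart noise.
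\end{abstract}

\section{Introduction}

The designer of a crowdsourcing task must decide what to ask. Workers can label an instance, compare two, say whether two are alike, or pick the best of several. Labels may require expertise that the other questions do not, so one would like to know how many labels each question can replace.

Awasthi, Blum, Haghtalab and Mansour \cite{ABHM17} introduced the crowdsourced PAC model. They showed that an efficiently learnable class stays efficiently learnable from noisy crowd labels with \emph{constant overhead}, that is, with a number of queries proportional to the noise-free sample size. Zeng and Shen \cite{ZS22} showed that all but $\tilde O(\log\frac d\epsilon)$ of these labels can be replaced by pairwise comparisons, still with constant overhead. Their algorithm sorts instances by a hidden score, so it is specific to comparisons, and they left other query types open. Both algorithms also put the same query to many workers. This is how they avoid the hardness of distribution-free learning under Massart noise \cite{DKMR22}.

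This leaves two problems. Which questions save labels, and how many do they save? And are many workers needed, or can a suitable question overcome the noise by itself?

\subsection{Main results: a classification of questions}

We describe a question by the answer distributions that the crowd is allowed to have, given the hidden states of the instances shown. An adversary chooses among these distributions separately for each tuple. A family of labelings is \emph{confusable} if the crowd can answer in nearly the same way under all of them. Only three kinds of family turn out to matter: chains, stars and cubes.

\begin{theorem}[Theorem~\ref{thm:main}, informal]
Every question has one of four label complexities. It is $\Theta(d/\epsilon)$ if arbitrarily large cubes are confusable; otherwise $\Theta(1/\epsilon)$ if arbitrarily large stars are; otherwise $\Theta(\log\frac1\epsilon)$ if arbitrarily large chains are; and $O(1)$ otherwise. The three dimension-free rates are achieved efficiently, and the two smallest with constant overhead.
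\end{theorem}

Comparisons have the logarithmic rate, even if comparisons between instances of the same class are entirely adversarial. So the phenomenon found in \cite{ZS22} needs no hidden order.

The second result concerns one annotator who gives a single noisy answer to each query and a single noisy label to each example. It applies to \emph{flat} questions, whose allowed distributions form convex sets determined by the true labels.

\begin{theorem}[Theorem~\ref{thm:single}, informal]
Let a flat question involve at least two instances. Either its answers can be generated without knowing the labels, or one annotator can simulate a crowd in polynomial time. In the second case every efficiently learnable class is efficiently learnable under Massart noise, for all distributions, from $O(1)$, $\tilde O(\log\frac1\epsilon)$ or $\tilde O(\frac1\epsilon)$ noisy labels.
\end{theorem}

\subsection{Overview of techniques}

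\noindent\textbf{1) A label simulator that does not sort.}
If large stars are not confusable, then among any $r$ instances of one class, the answers and the labels of some $r-1$ of them determine the label of the last. Hence $r-1$ random labeled instances give a one-sided test that settles a constant fraction of the distribution in expectation. A list of $O(\log\frac1\epsilon)$ tests simulates a noisy labeler at constant expected cost. If large chains are not confusable either, only boundedly many labelings of these instances are ever plausible. We follow all of them and request labels only at the end.

\medskip\noindent\textbf{2) Noise-free exclusions from a semidefinite program.}
With one annotator no single answer can be trusted. For each label pattern $\sigma\in\{\pm1\}^k$ we use a semidefinite program to cover the tuples that could have pattern $\sigma$. A tensoring argument shows that almost no tuple is covered for all $2^k$ patterns. On a small random subsample we can therefore name, for \emph{every} tuple, one pattern that it does not have.

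\medskip\noindent\textbf{3) Twins in place of workers.}
The labelings that avoid these patterns have VC dimension below $k$. A path with low crossing number then groups the examples into large blocks, almost all of which have a constant true label. No labels are used to find the blocks. Asking one annotator about many members of a block has the same effect as asking many workers about one member.

\section{Related Works}

\noindent\textbf{Learning from the crowd.}
Our constant overhead uses the combination of boosting \cite{Sch90} and filtering due to \cite{ABHM17} and reused in \cite{ZS22,ZS23}. We adapt it to a labeler that may abstain. Meister and Valiant \cite{MV18} recover binary values from a mostly adversarial crowd and a few verified values. The observation that forbidding one pattern on every tuple bounds the VC dimension is theirs, and our $O(1/\epsilon)$ upper bound rests on it. Their constraints come from many evaluations of each tuple. Section~\ref{sec:single} extracts such constraints from one.

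\medskip\noindent\textbf{Active learning with additional queries.}
Hanneke and Yang \cite{HY15} showed that the star number of a class governs its label complexity. Kane, Lovett, Moran and Zhang \cite{KLMZ17} extended this to noise-free local queries through the inference dimension, which gives a dichotomy for the \emph{total} number of queries for a given class. Our one-sided tests adapt their symmetrization argument. The object we classify is the noisy question itself, over all classes, with labels counted separately. The three unavoidable families in Lemma~\ref{lem:ramsey} are due to Balogh and Bollob\'as \cite{BB05}. Comparisons were used to save labels in \cite{XZS17}, and pivoting on non-transitive comparisons appears in \cite{AM08}.

\medskip\noindent\textbf{Persistent and semi-random noise.}
Braverman and Mossel \cite{BM08} approximately sort $n$ items under persistent noise of margin $\beta$ in time $n^{O(\beta^{-4})}$. Hopkins, Kane, Lovett and Mahajan \cite{HKLM20} build on this to learn classes of bounded inference dimension, with $\tilde O(\beta^{-5})$ in the exponent of the running time. Both assume that all comparisons are biased toward one total order. For comparisons, our result needs no order and is polynomial in $1/\beta$, although it asks many more comparisons than \cite{HKLM20}. Our use of semidefinite programming is in the spirit of work on semi-random planted problems \cite{FK01,CSV17,BKS23}.

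\section{Preliminaries}\label{sec:setup}

Let $D$ be a distribution on $\X$, and let $\HH$ be a class of functions $\X\to\{\pm1\}$ of VC dimension at most $d$, where $d\ge1$. The target is $h^*\in\HH$, and $\err(h)=\Pr_{x\sim D}(h(x)\ne h^*(x))$. Functions are applied to tuples coordinatewise and are assumed measurable. Throughout, $\epsilon\le1/64$ and $\delta\in(0,1/5]$ is fixed. Hidden constants depend only on $\delta$, the question and the constant $K$ below. In failure probabilities written $O(\delta)$ the constant is absolute, so it is removed by rescaling $\delta$.

\medskip\noindent\textbf{Standard PAC learning.}
We make the same computational assumption as \cite{ZS22}.

\begin{assumption}\label{as:pac}
There is a polynomial-time algorithm $\A_\HH$ that, for any distribution, given $m_{\epsilon,\delta}=\lceil\frac K\epsilon(d\log\frac1\epsilon+\log\frac1\delta)\rceil$ correctly labeled examples, returns a hypothesis of error at most $\epsilon$ with probability at least $1-\delta$.
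\end{assumption}

If running time is ignored, empirical risk minimization serves as $\A_\HH$ for every class. On incorrectly labeled inputs we cut off $\A_\HH$ and its hypotheses at their time bounds.

\medskip\noindent\textbf{Crowd model.}

\begin{definition}[Question]
A \emph{question} $Q$ consists of an arity $k$, a finite answer set $A$, a set $T$ of hidden states, a surjection $\ell:T\to\{\pm1\}$, and a nonempty set $\C_\tau$ of distributions on $A$ for each $\tau\in T^k$. A \emph{crowd} for a labeling $g:S\to\{\pm1\}$ is a map $p$ from $S^k$ to distributions on $A$ such that, for some $s:S\to T$ with $\ell\circ s=g$, we have $p(t)\in\C_{s(t)}$ for all $t\in S^k$. The question is \emph{flat} if $T=\{\pm1\}$, $\ell$ is the identity, and each $\C_\tau$ is closed and convex.
\end{definition}

An adversary fixes a crowd $p$ for $h^*$. The learner draws instances from $D$. It may query any $k$-tuple $t$ of them, with repetitions allowed, and receives a fresh sample from $p(t)$. It may also request true labels. Its number of queries must have some finite worst-case bound, and the ratio of that bound to $m_{\epsilon,\delta}$ is its \emph{overhead}. Let $L_Q(d,\epsilon)$ be the least $L$ such that every class of VC dimension at most $d$ can be learned to error $\epsilon$ with probability $1-\delta$ from $L$ labels, for all $D$, $h^*$ and $p$. Algorithms may contain a finite amount of data that depends on $Q$.

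If labels also come from a crowd and are correct with probability at least $\frac12+\alpha$, majority voting replaces $L$ true labels by $O(\alpha^{-2}L\log 2L)$ noisy ones.

\medskip\noindent\textbf{Types of questions.}
A \emph{table} on a finite set $S$ is any map from $S^k$ to distributions on $A$. The distance between tables is the largest total variation distance between corresponding entries. Let $\T_g$ be the closure of the set of crowds for $g$. A family $G$ of labelings of $S$ is \emph{confusable} if $\bigcap_{g\in G}\T_g\neq\emptyset$. This property passes to subfamilies and to restrictions to subsets of $S$.

Let $\Cube_r=\{\pm1\}^r$. For $b\in\{\pm1\}$ let $e_i^b$ equal $-b$ at $i$ and $b$ elsewhere, and let $\Star^b_r$ consist of $e^b_1,\dots,e^b_r$ and the constant labeling $b$. Let $\Chain_r$ be the $r+1$ nondecreasing labelings of $[r]$.

\begin{definition}[Type]
A question has \emph{Type IV} if $\Cube_r$ is confusable for all $r$. If not, it has \emph{Type III} if for some $b$, $\Star_r^b$ is confusable for all $r$. If neither holds, it has \emph{Type II} if $\Chain_r$ is confusable for all $r$. Otherwise it has \emph{Type I}.
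\end{definition}

For Types I--III we fix once and for all an $r\ge2$ that witnesses the type. Thus $\Cube_r$ is not confusable; for Types I and II neither star on $r$ points is; and for Type I, $\Chain_r$ is not either. For a flat question, $G$ is confusable exactly when $\bigcap_{g\in G}\C_{g(t)}\ne\emptyset$ for every tuple $t$. Its type is therefore decided on $k$ points, and it has Type IV exactly when $\bigcap_\sigma\C_\sigma\ne\emptyset$.

\medskip\noindent\textbf{Examples.}
In (a)--(f) a correct answer has probability at least $\frac12+\beta$, where $\beta>0$. Ties may be answered arbitrarily. Examples (a), (c) and (d) are flat. In the others the hidden state is a score $f(x)\in\mathbb R$, and except in (e) the label is its sign.

\begin{center}\small
\begin{tabular}{llc}\toprule
&Question&Type\\\midrule
(a)&Are $x$ and $x'$ in the same class?&I\\
(b)&Is $f(x)>f(x')$? (the model of \cite{ZS22})&II\\
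(c)&Which of $x,x'$ is positive? (arbitrary if the labels agree)&II\\
(d)&Same species? (yes for two positives, no for one, arbitrary for none)&III\\
(e)&Is $f(x)>f(x')$, where $x$ is positive when $|f(x)|\le1$?&III\\
(f)&Is $|f(x)|>|f(x')|$?&IV\\
(g)&Bradley--Terry comparisons with no margin on the scores&IV\\\bottomrule
\end{tabular}
\end{center}

In (a), a confusable family lies within some $\{g,-g\}$. In (b) and (c), one order explains a whole chain, while $(+,-)$ and $(-,+)$ are not confusable. In (d), answering yes only on the diagonal explains $\Star_r^{-1}$, and $\Cube_2$ is not confusable. In (e), one order explains $\Star_r^{-1}$. However, a lone negative among three points must beat both others or lose to both, which cannot hold for all three. In (f), signs can be changed freely. In (g), shrinking the scores makes all answers nearly fair coins.

\medskip\noindent\textbf{Single-annotator model.}
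Each draw from $D$ creates an \emph{item}. An item with instance $x$ has one noisy label, correct with a probability that depends on $x$ and is at least $\frac12+\alpha$. Each $k$-tuple of distinct items has one answer, distributed according to the adversary's crowd $p$. Given the instances, the labels and the answers belonging to different $k$-sets are mutually independent. Asking again returns the same value. Without the question, this is learning under Massart noise.

\subsection{A natural approach and its cost}\label{sec:natural}

One can query every tuple of a sample many times, list the labelings that fit, and use labels only to choose among them. We record the tools for this here. Proofs are in Appendix~\ref{app:natural}.

\begin{lemma}[cf.\ \cite{BB05}]\label{lem:ramsey}
There is $B=B(r)$ such that every family of more than $B$ labelings of a finite set contains $\Star_r^{+1}$, $\Star_r^{-1}$ or $\Chain_r$ when restricted to some sequence of $r$ distinct points.
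\end{lemma}

\begin{lemma}\label{lem:list}
For every crowd and $x\in\X^r$ there is a confusable family $V(x)\subseteq\{\pm1\}^r$ containing $h^*(x)$ with the following property. A procedure $\textsc{List}(x,\rho)$ makes $O(\log\frac2\rho)$ queries and, with probability at least $1-\rho$, returns a subfamily of $V(x)$ that contains $h^*(x)$.
\end{lemma}

Given a sequence $W$ of $n$ instances, call \textsc{List} on every $r$-tuple of distinct positions. Let $G(W)$ be the set of labelings of the positions whose restriction to each such tuple was listed.

\begin{proposition}\label{prop:enum}
Let $Q$ have Type I, II or III, and suppose all these calls succeed. Then $G(W)$ contains the true labeling, has VC dimension less than $r$ and size at most $(n+1)^r$, and can be enumerated in polynomial time. For Type I, $|G(W)|\le B$.
\end{proposition}

\begin{lemma}\label{lem:validate}
Let $S_1$ be an i.i.d.\ sample of size $m_{\epsilon/8,\delta}$ and $G$ a family of at most $M$ labelings of it. Let $S_2$ be an i.i.d.\ sample of size $\lceil\frac{24}\epsilon\log\frac{2M}\delta\rceil$, independent of $(S_1,G)$, and let $\hat g$ be a labeling of $S_2$. Run $\A_\HH$ on each member of $G$, and return the hypothesis closest to $\hat g$ on $S_2$. Except with probability $2\delta$, the following holds: if $G$ contains the true labeling and $\hat g$ errs on at most an $\epsilon/8$ fraction of $S_2$, then the output has error at most $\epsilon$.
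\end{lemma}

Since $G(S_2)$ has bounded VC dimension, $O(1/\epsilon)$ labels produce $\hat g$. This will settle Type III. The approach makes more than $m_{\epsilon,\delta}^{\,r}$ queries, however, so constant overhead needs a different algorithm.

\section{Main Algorithms and Performance Guarantees}

\begin{theorem}[Classification]\label{thm:main}
For every question $Q$,
\[
L_Q(d,\epsilon)=\begin{cases}
O(1)&\text{for Type I},\\
\Theta(\log\frac1\epsilon)&\text{for Type II},\\
\Theta(1/\epsilon)&\text{for Type III},\\
\Theta(d/\epsilon)&\text{for Type IV}.
\end{cases}
\]
Under Assumption~\ref{as:pac}, the bounds for Types I--III are attained in time $\poly(d,\frac1\epsilon)$. For Types I and II the same learner has overhead $O\big(1+\sqrt\epsilon\,\log^2\frac1\epsilon\,\log\frac d\epsilon\big)$.
\end{theorem}

\begin{theorem}[One annotator]\label{thm:single}
Let $Q$ be flat with $k\ge2$, and consider the single-annotator model.
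\begin{enumerate}
\item Let $Q$ have Type I, II or III, and set $L=1$, $\log\frac1\epsilon$ or $\frac1\epsilon$ respectively. Under Assumption~\ref{as:pac}, $\HH$ can be learned to error $\epsilon$ with probability $1-\delta$ in time $\poly(d,\frac1\epsilon,\frac1\alpha)$, reading $O(\alpha^{-2}L\log2L)$ noisy labels.
\item If $Q$ has Type IV, any learner for $\HH$ yields a learner from Massart labels alone, with the same number of labels and polynomially related running time.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:comp}
Suppose one annotator compares each positive--negative pair correctly with probability at least $\frac12+\beta$, and has arbitrary biases on all other pairs. Under Assumption~\ref{as:pac}, $\HH$ can be learned in time $\poly(d,\frac1\epsilon,\frac1\alpha,\frac1\beta)$ from $O(\alpha^{-2}\log\frac1\epsilon\log\log\frac1\epsilon)$ noisy labels. The hidden constants do not depend on $\beta$.
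\end{corollary}

\begin{remark}
The overhead in Theorem~\ref{thm:main} is $O(1)$ once $\epsilon\log^3d\le1$. This includes the range $\epsilon\le(\log d)^{-4}$ treated in \cite{ZS22}. So the combination achieved there, polylogarithmically many labels with constant overhead, is possible exactly for Types I and II.
\end{remark}

\begin{remark}
The lower bounds are worst-case over classes, and they hold for any finite number of queries and any running time. A particular class can need fewer labels, especially if the hidden states are tied to its parameters as in \cite{KLMZ17}.
\end{remark}

\begin{remark}
The condition $k\ge2$ is needed in Theorem~\ref{thm:single}, since a unary question may be just one more noisy label. Every question has a flat relaxation, in which $\C_\sigma$ is the closed convex hull of all $\C_\tau$ with $\ell(\tau)=\sigma$. Part 1 thus applies to any question of arity at least two, with the type of its relaxation. For example, it applies to (b).
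\end{remark}

\subsection{Analysis of the label simulator}

Let $Q$ have Type I or II. An \emph{anchor} $(z,i,b)$ consists of a tuple $z$ of $r-1$ instances that all have label $b$, and a slot $i\in[r]$. To \emph{test $x$ at level $j$}, insert $x$ into $z$ at position $i$ and call \textsc{List} with $\rho=2^{-j}/100$. The test \emph{fires} if $e_i^b$ is not listed, which is evidence that $x$ has label $b$. It costs $O(j)$ queries.

\begin{algorithm}[h]
\caption{\textsc{Build-Simulator}$(\epsilon)$}\label{alg:build}
\begin{algorithmic}[1]
\STATE $\kappa\gets2^{-r-1}/r$, $\ \epsilon_0\gets\delta\epsilon/25$, $\ n_0\gets\lceil8r/\epsilon_0\rceil$, $\ J\gets\min\{j:(1-\kappa)^j\le\epsilon_0\}$.
\STATE Draw batches $S_1,\dots,S_J$ of $n_0$ instances each.
\FOR{$j=1,\dots,J$}
\STATE Abort if more than $M_j:=4Jn_0\,j^2(1-\kappa)^{j-1}/\delta$ instances remain in $S_{j+1},\dots,S_J$.
\STATE If at least $r-1$ instances remain in $S_j$, request the labels of the first $r-1$. If these labels agree, form anchor $j$ from them with a uniformly random slot.
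\STATE If anchor $j$ exists, use it to test at level $j$ every instance remaining in $S_{j+1},\dots,S_J$. Delete those on which the test fires.
\ENDFOR
\RETURN the procedure $\Sim(x)$: test $x$ with the existing anchors in order, anchor $j$ at level $j$; output the label of the first that fires, or $\bot$ if none does.
\end{algorithmic}
\end{algorithm}

Later tests are more accurate and more costly, but geometrically fewer instances reach them. The caps $M_j$ bound the cost even if the algorithm is given wrong labels, which allows us to guess labels for Type I.

\begin{proposition}\label{prop:sim}
With $O(1)$ labels for Type I or $O(\log\frac1\epsilon)$ labels for Type II, and $O(\frac1\epsilon\log\frac1\epsilon)$ queries, one can build in polynomial time a randomized procedure $\Sim:\X\to\{\pm1,\bot\}$ that satisfies the following with probability $1-O(\delta)$.
\begin{enumerate}
\item For every $x$, $\Pr(\Sim(x)=-h^*(x))\le0.01$.
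\item The set $\Gamma=\{x:\Pr(\Sim(x)=h^*(x))\ge0.9\}$ has $D(\Gamma)\ge1-\epsilon$.
\item A call makes $O(\log^2\frac1\epsilon)$ queries always, and $O(1)$ in expectation when $x\sim D$.
\end{enumerate}
\end{proposition}

\subsection{Analysis of the interleaving algorithm}

The procedure $\textsc{Certify}(x)$ calls $\Sim(x)$ a total of $N$ times. It returns a label if more than half of the calls gave that label, and $\bot$ otherwise. By Hoeffding's inequality it returns a wrong label with probability at most $e^{-N/4}$, and on $\Gamma$ it returns the right one with probability at least $1-e^{-N/4}$. Certifying $m_{\epsilon,\delta}$ instances would cost a logarithmic overhead. As in \cite{ABHM17}, we instead train three hypotheses on smaller samples.

\begin{algorithm}[h]
\caption{Main algorithm for Types I and II}\label{alg:main}
\begin{algorithmic}[1]
\STATE $\eta\gets\sqrt\epsilon/7$, $\ n\gets m_{\eta,\delta}$, $\ N\gets\lceil4\log\frac{2n}\delta\rceil$. Build $\Sim$ with accuracy parameter $\eta^2$.
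\STATE To \emph{train with a selection rule}: draw instances, certify the selected ones, discard those with result $\bot$, and run $\A_\HH$ once $n$ labeled examples are collected.
\STATE \textbf{Phase 1.} Train $h_1$, selecting every instance.
\STATE \textbf{Phase 2.} Train $h_2$, selecting $x$ if a coin of bias $\eta$ lands heads or $x$ passes the following filter. Call $\Sim(x)$ up to $\lceil4\log\frac1\eta\rceil$ times, and reject as soon as the outputs equal to $h_1(x)$ outnumber the others.
\STATE \textbf{Phase 3.} Train $h_3$, selecting $x$ if a coin of bias $\eta$ lands heads or $h_1(x)\ne h_2(x)$.
\RETURN the majority vote of $h_1,h_2,h_3$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:boost}
With probability $1-O(\delta)$, Algorithm~\ref{alg:main} returns a hypothesis of error at most $\epsilon$ within the label, overhead and time bounds of Theorem~\ref{thm:main}.
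\end{proposition}

\subsection{Lower bounds}

On a confusable class the crowd can be made uninformative, and the learner is left with labels alone.

\begin{proposition}\label{prop:lower}
For Types II, III and IV, $L_Q(d,\epsilon)$ is $\Omega(\log\frac1\epsilon)$, $\Omega(1/\epsilon)$ and $\Omega(d/\epsilon)$ respectively.
\end{proposition}

\subsection{Analysis with one annotator}\label{sec:single}

Let $Q$ be flat and not of Type IV, with $k\ge2$. We first turn each answer into evidence against label patterns.

\begin{lemma}\label{lem:sep}
There are $\gamma>0$ and functions $\phi_\sigma:A\to[-1,1]$, for $\sigma\in\{\pm1\}^k$, such that $\E_{a\sim q}\phi_\sigma(a)\le0$ for all $q\in\C_\sigma$, and $\sum_\sigma\phi_\sigma(a)\ge\gamma$ for all $a\in A$.
\end{lemma}

Take $n$ items, and let $I\subseteq[n]^k$ be the set of strictly increasing tuples. We view an array indexed by $[n]^k$ as an $n\times n^{k-1}$ matrix whose row is the first coordinate. Let $\Phi^\sigma_t=\phi_\sigma(\text{answer on }t)$ for $t\in I$, and $\Phi_t^\sigma=0$ otherwise. Write $\circ$ for the entrywise product. For a sufficiently large constant $c$, let $\K_\sigma$ be the set of matrices $Y$ such that
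\begin{itemize}
\item[(i)] $Y_{ij}=\langle u_i,v_j\rangle\ge0$ for some vectors $u_i,v_j$ of length at most one;
\item[(ii)] $Y\circ\Phi^\sigma\le R$ entrywise for some matrix $R$ with $\|R\|_{\mathrm{op}}\le c\,n^{(k-1)/2}$.
\end{itemize}
Linear optimization over $\K_\sigma$ is a semidefinite program of polynomial size. We will show that $\K_\sigma$ contains the indicator of the tuples whose true pattern is $\sigma$.

\begin{algorithm}[h]
\caption{\textsc{Exclude}$(N)$}\label{alg:exclude}
\begin{algorithmic}[1]
\STATE $\theta\gets\delta/(2^{k+2}N^k)$, $\ n\gets\lceil(2^kc/\gamma)^2\,\theta^{-2^{k+2}-2}\rceil$. Draw $n$ items and query all tuples in $I$.
\FOR{$\sigma\in\{\pm1\}^k$}
\STATE $U_\sigma\gets I$.
\STATE While some $Y\in\K_\sigma$ has $\sum_{t\in U_\sigma}Y_t\ge2\theta n^k$, delete from $U_\sigma$ all $t$ with $Y_t\ge\theta$.
\ENDFOR
\STATE For each $t\in I$, let $\sigma(t)$ be a pattern with $t\in U_{\sigma(t)}$, or an arbitrary pattern if there is none.
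\RETURN a uniformly random set $S$ of $N$ items, and the family $G$ of labelings $g$ of $S$ with $g(t)\ne\sigma(t)$ for all $t\in I\cap S^k$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:exclude}
Algorithm~\ref{alg:exclude} reads no labels and runs in time $\poly(N,1/\gamma)$. The instances in $S$ are i.i.d.\ from $D$. The family $G$ has VC dimension less than $k$ and size at most $(N+1)^k$, and it contains the true labeling with probability at least $1-2\delta$.
\end{proposition}

This supplies the training half of Lemma~\ref{lem:validate}. For the validation half we simulate a crowd.

\begin{proposition}\label{prop:twins}
Suppose an algorithm, for every labeling of $[n']$ and every crowd for it, makes at most $M$ queries, requests at most $L$ labels, and with probability $1-O(\delta)$ outputs a labeling with at most $\epsilon n'$ errors. Then with one annotator we can draw $n'$ i.i.d.\ instances and label them with the same guarantee. This takes additional time $\poly(n',M,\frac1\alpha,\frac1\gamma)$ and reads $O(\alpha^{-2}L\log2L)$ noisy labels.
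\end{proposition}

Appendices~\ref{app:sim}--\ref{app:single} prove the results of these four subsections, and Appendix~\ref{app:main} combines them.

\section{Conclusion}

The label complexity of a crowd question takes one of four values, determined by whether chains, stars or cubes can be confused. For flat questions about two or more instances, one annotator can replace the crowd. Two problems about the number of queries remain open. We do not obtain constant overhead for Type III. And our single-annotator algorithm uses a polynomial number of queries whose degree is exponential in $k$; we do not know when constant overhead is possible in that model.

\appendix

\section{Omitted Proofs from Section~\ref{sec:natural}}\label{app:natural}

\begin{proof}[Proof of Lemma~\ref{lem:ramsey}]
Choose $R$ so that every two-coloring of the pairs of an $R$-set has a monochromatic $(r+1)$-set, and let $B=2^{2R}$. For $i=1,\dots,2R$, choose a point $x_i$ on which the current family is not constant. Let $b_i$ be a majority value there, choose a member $g_i$ with $g_i(x_i)=-b_i$, and keep only the members with value $b_i$. At least half survive each step, so this is possible, and the points are distinct.

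Keep $R$ indices with the same $b_i=b$. Then $g_j(x_i)=b$ for $i<j$, and $g_j(x_j)=-b$. Color each pair $j<i$ by $g_j(x_i)$ and take $r+1$ monochromatic indices. Restrict their labelings to the first $r$ of their points. If the color is $b$ we obtain $\Star_r^b$. Otherwise we obtain $\Chain_r$, after reversing the points if necessary.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:list}]
If $G\subseteq\{\pm1\}^r$ is not confusable, the function $P\mapsto\max_{g\in G}\dist(P,\T_g)$ is continuous and positive on the compact set of tables on $[r]$. There are finitely many $G$, so all these functions exceed $4\omega$ for some rational $\omega>0$. The crowd induces a table $P_x\in\T_{h^*(x)}$ on the positions of $x$. Hence
\[
V(x):=\{g:\dist(P_x,\T_g)\le4\omega\}
\]
is confusable and contains $h^*(x)$.

For each $g$ fix a finite set $\mathcal N_g$ of rational tables within Hausdorff distance $\omega$ of $\T_g$. The procedure queries each of the $r^k$ tuples $O(\log\frac2\rho)$ times. By Hoeffding's inequality, the empirical table $\hat P$ is within $\omega$ of $P_x$ with probability $1-\rho$. It returns $\{g:\dist(\hat P,\mathcal N_g)\le2\omega\}$. Both inclusions follow from the triangle inequality.
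\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:enum}]
The true labeling passes every call. The restriction of $G(W)$ to any $r$ distinct positions lies in some $V(x)$, so it is confusable. It is therefore not $\Cube_r$, and Sauer's lemma bounds the size. For Type I it contains no star or chain on these positions, so Lemma~\ref{lem:ramsey} gives $|G(W)|\le B$. The same bounds hold for every prefix of $W$. We enumerate $G(W)$ by adding one position at a time and checking both extensions of each labeling.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:validate}]
Except with probability $\delta$, running $\A_\HH$ on the true labeling gives error at most $\epsilon/8$. The hypotheses are independent of $S_2$. By the multiplicative Chernoff bound, except with probability $\delta$, each one with error at most $\epsilon/8$ has error at most $\epsilon/4$ on $S_2$, and each one with error above $\epsilon$ has error above $\epsilon/2$ on $S_2$. So some hypothesis is within $3\epsilon/8$ of $\hat g$. The returned one then has error at most $\epsilon/2$ on $S_2$, and hence at most $\epsilon$ on $D$.
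\end{proof}

\section{Analysis of the Label Simulator}\label{app:sim}

\begin{proof}[Proof of Proposition~\ref{prop:sim}]
We first analyze Algorithm~\ref{alg:build} with true labels and without the abort step. Given the anchors, let $u_j(x)$ be the probability that no test of level at most $j$ fires on $x$. Let $Z_j=\E_{x\sim D}u_j(x)$, so $Z_0=1$.

\medskip\noindent\textbf{Step 1: progress.}
The first $j-1$ anchors depend only on the first $j-1$ batches, the tests on those batches, and the slots. Condition on these. Each instance of a later batch independently survives the first $j-1$ rounds with probability $Z_{j-1}$. The survivors are i.i.d.\ from the distribution $\mu$ that has density $u_{j-1}/Z_{j-1}$ with respect to $D$.

Suppose $Z_{j-1}\ge\epsilon_0$. Then $S_j$ has at least $8r$ survivors in expectation, and by Chebyshev's inequality at least $r-1$ with probability at least $1/2$. Condition on this too. Now $1-Z_j/Z_{j-1}$ is the probability that test $j$ fires on a fresh $x\sim\mu$, taken to be zero if there is no anchor. Inserting $x$ among the first $r-1$ survivors at a random slot $i$ gives a tuple $w\sim\mu^r$ that is independent of $i$.

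With probability at least $2^{1-r}$, all of $w$ has the same label $b$. In that case $V(w)$ contains the constant labeling $b$. It is confusable and $\Star_r^b$ is not, so it omits some $e^b_{i'}$. With probability at least $1/r$ we have $i=i'$, and then the test fires with probability at least $1/2$. The product of these four bounds is $\kappa$, so $\E[Z_j\mid\text{past}]\le(1-\kappa)Z_{j-1}$.

If $Z_{j-1}<\epsilon_0$, we still have $Z_j\le Z_{j-1}$. In both cases $\E[Z_j\mid\text{past}]\le(1-\kappa)Z_{j-1}+\kappa\epsilon_0$. Thus $\E Z_j\le(1-\kappa)^j+\epsilon_0$, and by the choice of $J$,
\begin{equation}\label{eq:decay}
\E Z_j\le2(1-\kappa)^j\quad(j<J),\qquad\E Z_J\le2\epsilon_0.
\end{equation}

\noindent\textbf{Step 2: the three properties.}
If an anchor has label $b$ and $h^*(x)=-b$, then $e_i^b$ is the true labeling of the tested tuple. The test then fires only if \textsc{List} fails. Summing $2^{-j}/100$ over $j$ gives property 1.

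It follows that $\Gamma\supseteq\{x:u_J(x)\le0.09\}$. By Markov's inequality, with probability $1-\delta$ we have $Z_J\le2\epsilon_0/\delta$. Then $1-D(\Gamma)\le Z_J/0.09\le\epsilon$, which is property 2.

A call makes $O(J^2)$ queries. Its mean cost over $x\sim D$ is $\sum_jO(j)Z_{j-1}$. By \eqref{eq:decay} this has expectation $O(1)$, so it is $O(1)$ with probability $1-\delta$. This is property 3.

\medskip\noindent\textbf{Step 3: cost.}
By \eqref{eq:decay} and Markov's inequality, the cap in round $j$ is exceeded with probability at most $\delta/(2j^2)$. So the algorithm aborts with probability at most $\delta$. With the caps in force, round $j$ makes $O(jM_j)$ queries whatever labels it is given. The total is $O(Jn_0)=O(\frac1\epsilon\log\frac1\epsilon)$. At most $rJ=O(\log\frac1\epsilon)$ labels are requested. This proves the claim for Type II.

\medskip\noindent\textbf{Step 4: Type I.}
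We maintain a sequence $W$ of instances, initially empty, and one copy of the algorithm for each $g\in G(W)$. All copies start from the same batches. In round $j$, each copy that has not aborted appends to $W$ the instances whose labels it wants. We update $G(W)$ one position at a time, calling \textsc{List} on the new tuples with $\rho=\delta/(BrJ)^r$, and we stop if its size ever exceeds $B$. Each new member $g$ extends an old member. We duplicate the copy belonging to that old member and finish its round using the labels in $g$.

Since $|W|\le BrJ$ and every call uses fresh answers, all the calls that define $G(W)$ succeed with probability $1-\delta$. By Proposition~\ref{prop:enum} there are then at most $B$ copies in each round, and one belongs to the true labeling. That copy receives true labels, fresh slots and fresh answers. It can therefore be coupled with the run analyzed in Steps 1--3, so that they agree unless one of those calls fails.

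At the end we repeatedly request a label on which two remaining members of $G(W)$ disagree. Fewer than $B$ labels identify the true member, and we return its simulator. The copies make $O(BJn_0)$ queries, and maintaining $G(W)$ takes $\poly(J)=O(1/\epsilon)$ more.
\end{proof}

\section{Analysis of the Interleaving Algorithm}

\begin{proof}[Proof of Proposition~\ref{prop:boost}]
Condition on the conclusion of Proposition~\ref{prop:sim}, so $D(\Gamma)\ge1-\eta^2$. No further labels are requested. Let $E_i=\{x:h_i(x)\ne h^*(x)\}$.

\medskip\noindent\textbf{One phase.}
Let $a(x)\ge\eta$ be the probability that $x$ is selected, and let $\bar a=\E_Da$. Let $q(x)$ be the probability that \textsc{Certify} returns $h^*(x)$, so $q\ge0.9$ on $\Gamma$. Then $\E_D[aq]\ge0.9(\bar a-\eta^2)\ge\bar a/2$.

Consider an ideal phase that also discards wrongly certified instances. In expectation it draws at most $2n/\bar a\le2n/\eta$ instances and, by Wald's identity, certifies at most $2n$. The real phase therefore differs from it with probability at most $2ne^{-N/4}\le\delta$. The ideal sample is correctly labeled and i.i.d., with density proportional to $aq$. So with probability $1-2\delta$ we have $\E_D[aq\mathbf 1_{E_i}]\le\eta\E_D[aq]$, which implies
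\begin{equation}\label{eq:phase}
\E_D[a\,\mathbf 1_{\Gamma\cap E_i}]\le2\eta\bar a.
\end{equation}

\noindent\textbf{Phase 1.}
Here $a=1$, so $D(\Gamma\cap E_1)\le2\eta$.

\medskip\noindent\textbf{Phase 2.}
The filter is a walk from $0$ that steps up when $\Sim(x)=h_1(x)$, steps down otherwise, and rejects on reaching $1$. For $x\in\Gamma\setminus E_1$ its drift is at least $0.8$. By Hoeffding's inequality such an $x$ passes with probability at most $\eta$, and by Wald's identity it takes at most $1.25$ steps in expectation. For $x\in E_1$ each step is up with probability at most $0.01$, so the walk ever reaches $1$ with probability at most $1/99$.

Hence $a\ge1/2$ on $E_1$, and $\bar a\le\eta+\eta+2\eta+\eta^2\le5\eta$. Since also $a\ge\eta$ everywhere, \eqref{eq:phase} gives
\[
D(\Gamma\cap E_2)\le10\eta,\qquad D(\Gamma\cap E_1\cap E_2)\le20\eta^2.
\]

\noindent\textbf{Phase 3.}
Now $\bar a\le\eta+2\eta+10\eta+\eta^2\le14\eta$, and $a=1$ where $h_1\ne h_2$. So $D(\Gamma\cap\{h_1\ne h_2\}\cap E_3)\le28\eta^2$. The majority errs only on $E_1\cap E_2$ or on $\{h_1\ne h_2\}\cap E_3$. Its error is at most $(20+28+1)\eta^2=\epsilon$.

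\medskip\noindent\textbf{Queries.}
By Wald's identity and property 3, the instances in $\Gamma\setminus E_1$ contribute $O(1)$ to the expected cost of filtering one draw. The others have mass at most $3\eta$ and contribute $O(\eta\log^3\frac1\epsilon)=O(1)$. Filtering thus costs $O(n/\eta)=O(m_{\epsilon,\delta})$ queries in expectation. Certification costs $O(n\log n\log^2\frac1\epsilon)$ in expectation, where $n=O(\sqrt\epsilon\,m_{\epsilon,\delta})$. Building $\Sim$ costs $O(m_{\epsilon,\delta})$. We cut off the draws and queries at $1/\delta$ times these expectations. This gives worst-case bounds and adds $O(\delta)$ to the failure probability.
\end{proof}

\section{Proof of the Lower Bounds}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\HH$ be a confusable family on a finite set, let $D$ be uniform, and let $P\in\bigcap_{g\in\HH}\T_g$. Take a learner with at most $M$ queries and $L$ labels. Every target has a crowd within distance $1/(20(M+1))$ of $P$. So if we answer from $P$ and enforce the budgets, the learner still succeeds with probability at least $\frac45-\frac1{20}=\frac34$ for every target. Its draws and the answers are now independent of the target. After fixing them and its coins, the learner is a decision tree of depth $L$ on the labels.

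Let $N=\lfloor1/(8\epsilon)\rfloor\ge8$, and choose the target uniformly from $\HH$.

\medskip\noindent\textbf{Type II.}
Take $\HH=\Chain_N$, which has VC dimension one. Error at most $\epsilon$ means that the output equals the target. The tree has at most $2^L$ leaves, so $2^L\ge\frac34(N+1)$.

\medskip\noindent\textbf{Types III and IV.}
Take $v$ blocks of $N$ points. Let $\HH$ consist of the labelings that equal $b$ except at one marked point in each block. It has VC dimension $v$. For Type III it is confusable with $v=1$ and a suitable $b$. For Type IV it is confusable with $v=d$.

A successful output makes at most $v/8$ mistakes. So the expected number of perfectly labeled blocks is at least $\frac34\cdot\frac78v=\frac{21}{32}v$. At most $4L/N$ blocks receive $N/4$ or more label requests.

Fix a block and the marked points of the other blocks. Follow the path of the tree on which all requests in this block return $b$. Suppose that in the actual run this block receives fewer than $N/4$ requests and is labeled perfectly. Then either its marked point is among the first $N/4$ requests to the block on that path, or the run follows that path and the marked point is the one marked by its output. This has probability at most $\frac14+\frac1N\le\frac38$. Hence $\frac{21}{32}v\le\frac{4L}N+\frac38v$, which gives $L\ge\frac9{128}vN$.
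\end{proof}

\section{Analysis with One Annotator}\label{app:single}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
Since $\bigcap_\sigma\C_\sigma=\emptyset$, the product $\prod_\sigma\C_\sigma$ is disjoint from the set of vectors $(q,\dots,q)$ with $q$ a distribution on $A$. Both sets are compact and convex. Strict separation gives functions $\psi_\sigma$ on $A$ with
\[
\sum_\sigma\max_{q\in\C_\sigma}\E_q\psi_\sigma<\min_{a\in A}\sum_\sigma\psi_\sigma(a).
\]
Subtract $\max_{q\in\C_\sigma}\E_q\psi_\sigma$ from each $\psi_\sigma$, and rescale by a common positive factor. Rounding down slightly makes the values rational.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exclude}]
\textbf{Step 1: the truth is feasible.}
Condition on the instances. Distinct tuples in $I$ have distinct underlying sets, so $\Phi^\sigma-\E\Phi^\sigma$ has independent, centered entries bounded by $2$. Since $k\ge2$, Lemma~\ref{lem:norm} shows that with probability $1-\delta$ all $2^k$ of these matrices have operator norm at most $c\,n^{(k-1)/2}$. Assume this.

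Let $Y^{*}_t=\mathbf 1[h^*(t)=\sigma]$ for $t\in[n]^k$. This is the indicator of a set of rows times a set of columns, so it satisfies (i). The matrix $R=Y^*\circ(\Phi^\sigma-\E\Phi^\sigma)$ is a submatrix padded with zeros, so it obeys the norm bound. Lemma~\ref{lem:sep} gives $\E\Phi_t^\sigma\le0$ whenever $Y_t^*=1$, so $Y^*\circ\Phi^\sigma\le R$. Hence $Y^*\in\K_\sigma$.

\medskip\noindent\textbf{Step 2: feasible matrices have little common support.}
Take any $Y^\sigma\in\K_\sigma$, one for each $\sigma$, with witnesses $R^\sigma$. Let $F^\sigma$ be the entrywise product of all $Y^{\sigma'}$ with $\sigma'\ne\sigma$. Tensoring the vectors shows that $F^\sigma$ satisfies (i). Thus it is nonnegative, and it is a product of two matrices with Frobenius norms at most $\sqrt n$ and $\sqrt{n^{k-1}}$. Its nuclear norm is therefore at most $n^{k/2}$. Since $\sum_\sigma\Phi_t^\sigma\ge\gamma$ on $I$ and all $\Phi^\sigma$ vanish off $I$,
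\begin{equation}\label{eq:overlap}
\gamma\sum_{t\in I}\prod_\sigma Y_t^\sigma
\le\sum_\sigma\langle F^\sigma,Y^\sigma\circ\Phi^\sigma\rangle
\le\sum_\sigma\langle F^\sigma,R^\sigma\rangle
\le2^kc\,n^{k-1/2}.
\end{equation}

\noindent\textbf{Step 3: few exclusions are wrong.}
Entries of $Y$ are at most $1$, and those below $\theta$ sum to at most $\theta n^k$. So each pass of the while loop deletes at least $\theta n^k$ tuples, and there are at most $1/\theta$ passes for each $\sigma$.

Suppose a tuple $t$ is deleted from every $U_\sigma$. Then $\prod_\sigma Y_t^\sigma\ge\theta^{2^k}$ for one of the at most $\theta^{-2^k}$ ways to choose a pass for each $\sigma$. By \eqref{eq:overlap} and the choice of $n$, the number of such tuples is at most
\[
\theta^{-2^{k+1}}\cdot2^kc\,n^{k-1/2}/\gamma\le\theta n^k.
\]
By Step 1 and the stopping rule, each final $U_\sigma$ contains fewer than $2\theta n^k$ tuples whose true pattern is $\sigma$. Altogether, at most $(2^{k+1}+1)\theta n^k\le2^{k+2}\theta n^k$ tuples have $\sigma(t)=h^*(t)$.

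\medskip\noindent\textbf{Step 4: subsampling.}
A given tuple lies within $S$ with probability at most $(N/n)^k$. So $S$ contains a tuple with a wrong exclusion with probability at most $2^{k+2}\theta N^k=\delta$. Otherwise $G$ contains the true labeling. The indices in $S$ are chosen independently of everything else, so its instances are i.i.d.

By definition $G$ shatters no $k$ items. It is bounded in size and enumerated as in Proposition~\ref{prop:enum}. Finally, we solve $O(1/\theta)$ semidefinite programs of size $\poly(n)$. It suffices to solve them to additive precision $2^{-n}$, since the resulting errors are absorbed by the slack at the end of Step 3.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:twins}]
We may assume $L\le n'$ and $M\ge1$, and that no label is requested twice. Let $\nu=2^{-k}$, $\xi=\delta/M$ and $s=\lceil N^{\nu/2}\rceil$. Here $N$ is a polynomial in $n'$, $M$ and $1/\alpha$, large enough for the three steps below. Run \textsc{Exclude}$(N)$ to obtain $S$ and $G$. Except with probability $2\delta$, $G$ contains the true labeling.

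\medskip\noindent\textbf{Step 1: twins.}
Order $S$ by Lemma~\ref{lem:path}, and cut the order into consecutive blocks of $ks$ items, plus a remainder. Call a block \emph{pure} if its true labels agree. If the true labeling is in $G$, it changes value $O(N^{1-\nu}\log N)$ times. So all but an $O(N^{-\nu/2}\log N)$ fraction of the items lie in pure blocks.

Choose $n'$ distinct items of $S$ uniformly at random, independently of everything else. Their instances are i.i.d.\ from $D$. They lie in distinct pure blocks except with probability
\[
O\big(n'N^{-\nu/2}\log N+n'^2s/N\big)\le\delta.
\]

\noindent\textbf{Step 2: simulating queries.}
Split each block into $k$ parts of size $s$. To answer a query $(i_1,\dots,i_k)\in[n']^k$, choose for each $j$ a uniformly random item from part $j$ of the block of item $i_j$. Return the annotator's answer on the chosen tuple. These $k$ parts are disjoint even when indices repeat.

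The blocks depend on the annotator's answers, so we need a bound for all possible parts. Condition only on the instances and on $S$. Fix $k$ disjoint $s$-subsets of $S$. The $s^k$ answers on their product are independent. Let $\hat p$ be their empirical distribution, and let $\bar p$ be the average of $p$ over the product. By Hoeffding's inequality, $\hat p$ and $\bar p$ are more than $\xi$ apart in total variation with probability at most $2^{|A|}e^{-2\xi^2s^k}$. There are at most $N^{ks}$ choices of subsets. Since $s^k\ge s^2$, for $N$ large enough they all satisfy the bound with probability $1-\delta$.

Now condition on the instances, all the answers, the blocks and the $n'$ items, and assume the good events so far. For each query the parts are pure, so convexity puts $\bar p$ in $\C_\sigma$, where $\sigma$ is the true pattern of the query. The distributions $\bar p$ therefore form a crowd for the true labeling of $[n']$. Our simulated answers are independent samples from the corresponding $\hat p$. Over $M$ queries they can be coupled with the answers of that crowd, except with probability $M\xi=\delta$.

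\medskip\noindent\textbf{Step 3: simulating labels.}
To answer a label request, take the majority of the noisy labels of $\lceil\alpha^{-2}\log(L/\delta)\rceil\le s$ items in the relevant block. Given the instances, the noisy labels are independent of everything we conditioned on, and different requests use different blocks. By Hoeffding's inequality all the requests are answered correctly with probability $1-\delta$.

So, except with probability $O(\delta)$, the simulated run coincides with a run against a valid crowd with true labels.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:single}}\label{app:main}

\begin{lemma}\label{lem:pool}
For Types I, II and III, any $n'$ objects can be labeled in the crowd model with at most $\epsilon n'$ errors, with probability $1-O(\delta)$, in time $\poly(n',\frac1\epsilon)$. This uses $O(1)$, $O(\log\frac1\epsilon)$ and $O(\frac1\epsilon)$ labels respectively.
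\end{lemma}

\begin{proof}
Let $D$ be uniform on the objects. For Types I and II, apply Proposition~\ref{prop:sim}, which does not use $\HH$. Then run \textsc{Certify} on every object with $N=\lceil4\log(n'/\delta)\rceil$, and replace $\bot$ by $+1$. With probability $1-\delta$ all of $\Gamma$ is labeled correctly. For Type III, compute $G(W)$ for the sequence $W$ of all objects, with $\rho=\delta/n'^{\,r}$. Apply Lemma~\ref{lem:hlw} to it with $\lceil2r/(\delta\epsilon)\rceil$ labels, and use Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bounds are Proposition~\ref{prop:lower}. The upper bounds for Types I and II are Proposition~\ref{prop:boost}. For Type III, use Lemma~\ref{lem:validate}. Take $G=G(S_1)$ from Proposition~\ref{prop:enum} with $\rho=\delta/|S_1|^r$, and take $\hat g$ from Lemma~\ref{lem:pool} with accuracy $\epsilon/8$. For Type IV, apply Lemma~\ref{lem:hlw} to $\HH$ and use Markov's inequality.
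\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
For part 1, obtain $(S_1,G)$ from \textsc{Exclude}$(m_{\epsilon/8,\delta})$. Using fresh items, obtain $(S_2,\hat g)$ by applying Proposition~\ref{prop:twins} to the algorithm of Lemma~\ref{lem:pool} with accuracy $\epsilon/8$. The two pairs are independent, so Lemma~\ref{lem:validate} applies. Only the second step reads labels.

For part 2, fix $q\in\bigcap_\sigma\C_\sigma$. The constant table $q$ is a crowd for every target, and a learner can sample its answers unaided, to any required precision.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:comp}]
This is example (c), which has Type II with $r=2$. Write the answer as $a\in\{\pm1\}$, with $\E a\ge2\beta$ under $(+,-)$ and $\E a\le-2\beta$ under $(-,+)$. In Lemma~\ref{lem:sep} take $\phi_{+-}(a)=\beta-a/2$, $\phi_{-+}(a)=\beta+a/2$ and $\phi_{++}=\phi_{--}=0$. Then $\gamma=2\beta$.

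A family on two points is confusable unless it contains both $(+,-)$ and $(-,+)$. Tables for these two labelings are at least $2\beta$ apart. So Lemma~\ref{lem:list} holds with $\omega=\beta/5$, and \textsc{List} makes $O(\beta^{-2}\log\frac2\rho)$ queries and runs in time polynomial in that number. The parameter $\beta$ enters the algorithms only through $\gamma$ and the cost of \textsc{List}, and neither affects the number of labels.
\end{proof}

\section{Useful Lemmas}

\begin{lemma}[{\cite{HLW94}}]\label{lem:hlw}
For a class of VC dimension at most $v$, any distribution and any target in the class, the one-inclusion predictor trained on $L$ i.i.d.\ labeled examples has expected error at most $2v/(L+1)$. For an explicitly listed class on a finite set, it runs in polynomial time.
\end{lemma}

\begin{lemma}[{\cite[Theorem 4.4.5]{Ver18}}]\label{lem:norm}
An $n_1\times n_2$ matrix with independent, centered entries bounded by $2$ has operator norm at most $c_0(\sqrt{n_1}+\sqrt{n_2}+u)$ with probability at least $1-2e^{-u^2}$, where $c_0$ is an absolute constant.
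\end{lemma}

\begin{lemma}[{\cite{CW89}}]\label{lem:path}
Let $G$ be a family of labelings of $N$ points with VC dimension less than $k$. In time $\poly(N,|G|)$ one can order the points so that every $g\in G$ changes value $O(N^{1-2^{-k}}\log N)$ times along the order. The constant depends only on $k$.
\end{lemma}

Lemma~\ref{lem:path} is the spanning path theorem of \cite{CW89} for set systems whose dual shatter function is $O(m^{2^k})$. That hypothesis holds by Sauer's lemma, because the dual VC dimension is less than $2^k$ \cite{Ass83}.

\end{document}
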